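# Safety-constrained position control of unknown linear passive systems and flexible transmissions under sampling and delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how tightly the position of an unknown flexible structure can be confined using only delayed position samples. We construct one nonlinear digital controller for all linear time-invariant impedance passive systems whose step response over one sampling period obeys a known bound. The plant may be infinite-dimensional and undamped. The samples are assumed exact, and the latency $\tau$ is known. For an unforced plant with actuated inertia at least $J$ and initial energy at most $E$, the position stays within $12\tau\sqrt{2E/J}$ of its initial value for all time, with bounded input and energy. This is optimal up to the factor $12$. No finite-dimensional linear time-invariant feedback of the samples keeps the position bounded for the whole class. The result extends to a gravitationally loaded flexible transmission with load damping. Under explicit bounds on $\tau$, it yields funnel tracking of references with integrable velocity and acceleration.

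## I. INTRODUCTION

We consider a motor that drives an unknown flexible structure, such as a torsional shaft carrying a pendulum. The motor angle has to respect safety bounds. It is sampled with period $h$, the samples arrive with a delay, and the torque is held constant between updates.

Such a plant is passive from the torque to the motor velocity. With instantaneous measurements, this property can replace a model. Hastir and Reis showed that one controller keeps the tracking error in a prescribed funnel, both for the transmission [1] and for a large class of linear passive systems [2]. Their proofs require continuous and undelayed access to position and velocity.

Our objective is to find out how much of this guarantee survives in a digital loop. A delayed damper supplies energy at some frequencies, and an unknown structure can have undamped modes at exactly those frequencies. Indeed, arbitrarily small delays can destabilize a damped wave equation [3], [4]. For linear time-invariant controllers, stability with every passive load requires passivity of the controlled motor [5]. A sampled spring–damper law can achieve this only if its stiffness is below $2d_m/h$, where $d_m$ is the physical motor damping [6]. Such a spring needs a distance of at least $\sqrt{Eh/d_m}$ to absorb the energy $E$, and it provides no guarantee when $d_m=0$.

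Funnel control goes back to [7], and passive infinite-dimensional plants are treated in [8], [9], [2]. The sampled-data funnel controller of [10] needs bounds on the dynamics and stable internal dynamics. Delays are addressed in [11] for systems of known relative degree. For hyperbolic plants, the delay compensation in [12], the funnel design in [13] and the safe regulator in [14] use the wave speeds or a full model.

Here we show that neither a model of the structure nor motor damping is needed. The controller uses a single number from the plant, for example a lower bound $J$ on the motor inertia. For every unforced linear passive plant with such an inertia, it confines the motor to twelve times the distance that a free inertia $J$ of the same energy travels during the latency. The same bound holds with gravity if the latency is small compared with the ratio of load damping to gravitational torque. For references with integrable velocity and acceleration, the tracking error is of order $\tau$ uniformly in time. To our knowledge, no earlier sampled or delayed controller gives a position bound that is uniform over the linear passive class.

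The proof rests on two observations. Passivity bounds the $\mathrm H^2$ norm of the loop that the latency creates. Feeding a signal back through its own normalized autocorrelation then gives a small-gain estimate in which this $\mathrm H^2$ norm replaces the usual $\mathrm H^\infty$ norm. Adaptive prediction is classical [15], and finite-gain adaptive controllers are known for finite-dimensional plants [16], [17]. The computation behind our estimate is adapted from regret bounds for dual averaging [18], [19] and for delayed updates [20].

The plant class is introduced in Section II. Section III contains the controller, the main theorem and the lower bounds, and Section IV evaluates the guarantee for an example.

## II. MODEL DESCRIPTION

The transmission of [1] has torsional angle $q(t,x)$, $0<x<L$, and is governed by

$$
\begin{aligned}
\rho\,q_{tt}(t,x)&=k\,q_{xx}(t,x),\\
J_m q_{tt}(t,0)&=u(t)+kq_x(t,0)-d_mq_t(t,0),\\
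J_l q_{tt}(t,L)&=-kq_x(t,L)-d_lq_t(t,L)-\kappa\sin q(t,L).
\end{aligned}\tag{1}
$$

Here $\rho,k,J_m,J_l>0$ and $d_m,d_l,\kappa\ge0$. We treat (1) as a member of the following class.

Let $S=\left[\begin{smallmatrix}A\&B\\ C\&D\end{smallmatrix}\right]$ be a system node [21] with real Hilbert state space $\mathcal X$ and with input and output space $\mathbb R^m$. This means that $A\&B:D(S)\subset\mathcal X\times\mathbb R^m\to\mathcal X$ is closed, $C\&D$ is bounded in its graph norm, every $u$ occurs in some pair $(\xi,u)\in D(S)$, and $A\xi:=A\&B(\xi,0)$ generates a $C_0$-semigroup. Boundary control is thus allowed. Let $B_l:\mathbb R^{m_l}\to\mathcal X$ be linear, and consider

$$
\begin{aligned}
\dot\xi&=A\&B(\xi,u)-B_l\nabla V(\theta)+f,\\
\dot\theta&=B_l^*\xi+\omega,\\
\dot y&=C\&D(\xi,u),\qquad y(0)=0.
\end{aligned}\tag{2}
$$

The forcing terms $f$ and $\omega$ are locally integrable. We assume the following.

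**(A1)** There is $d_l>0$ such that, for all $(\xi,u)\in D(S)$,
$$\langle A\&B(\xi,u),\xi\rangle\le\langle u,C\&D(\xi,u)\rangle-d_l|B_l^*\xi|^2 .$$

**(A2)** The potential $V$ is nonnegative, and $\nabla V$ is Lipschitz with constant $\kappa\geq0$.

Assumption (A2) implies $|\nabla V|^2\le2\kappa V$. The storage function is
$$\mathcal E=\tfrac12\|\xi\|^2+V(\theta).$$
We call the plant *linear* if $B_l=0$, $V=0$ and $\kappa=0$. In this case (A1) is just impedance passivity, and the value of $d_l$ is immaterial.

To write (1) in this form, equip $\mathcal X=\mathrm L^2(0,L;\mathbb R^2)\times\mathbb R^2$ with the norm
$$\|(z_1,z_2,p_m,p_l)\|^2=\int_0^L(kz_1^2+\rho^{-1}z_2^2)\,\mathrm dx+J_m^{-1}p_m^2+J_l^{-1}p_l^2 .$$
Set $Bu=(0,0,u,0)$ and $B_lg=(0,0,0,g)$. By [1, Sec. II], the linear part of (1) has a generator $A$ with
$$\langle A\xi,\xi\rangle=-d_m|B^*\xi|^2-d_l|B_l^*\xi|^2 .$$
The damping terms are bounded perturbations, so they may vanish. Given $y_{\rm ref}\in\mathrm W^{2,1}_{\rm loc}$ with $y_{\rm ref}(0)=q(0,0)$, we subtract the rigid motion $Q=(0,\rho,J_m,J_l)\in D(A)$, as in [1]:
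$$\xi=\big(q_x,\rho q_t,J_mq_t(\cdot,0),J_lq_t(\cdot,L)\big)-Q\dot y_{\rm ref}.$$
Then (2) holds with $A\&B(\xi,u)=A\xi+Bu$, $C\&D(\xi,u)=B^*\xi$ and

$$
\begin{gathered}
y=q(\cdot,0)-y_{\rm ref},\qquad\theta=q(\cdot,L),\qquad V(\theta)=\kappa(1-\cos\theta),\\
f=AQ\,\dot y_{\rm ref}-Q\,\ddot y_{\rm ref},\qquad\omega=\dot y_{\rm ref}.
\end{gathered}\tag{3}
$$

For $\kappa=0$ we regard (1) as a linear plant, so that $d_l=0$ is allowed.

We next collect estimates for the linear system

$$\dot\xi=A\&B(\xi,u)+F,\qquad y(t)=C\&D\Big(\int_0^t\xi,\int_0^tu\Big),\tag{4}$$

where $u$ is piecewise constant and $F\in \mathrm L^1_{\rm loc}$. Suppose that $u$ is constant on $[s,t]$, and choose $\xi_u$ with $(\xi_u,u)\in D(S)$. Then $z=\xi-\xi_u$ is the mild solution of $\dot z=Az+A\&B(\xi_u,u)+F$. We have

$$\tfrac12\|\xi(t)\|^2+d_l\int_s^t|B_l^*\xi|^2\le\tfrac12\|\xi(s)\|^2+\langle u,y(t)-y(s)\rangle+\int_s^t\langle F,\xi\rangle .\tag{5}$$

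For classical solutions this is (A1). The general case follows by approximating $z(s)$ and $F$, since $\int_s^tz$ then converges in the graph norm of $A$. The same substitution shows that (2) has a unique global mild solution for each piecewise constant input, because the nonlinearity is globally Lipschitz [22, Ch. 6].

Let $\sigma(t)\in\mathbb R^{m\times m}$ be the step response of (4). That is, $y(t)=\sigma(t)c$ when $\xi(0)=0$, $F=0$ and $u\equiv c$. The only plant information used by the controller is a number $\gamma>0$ with the following property.

**(A3)** For $0\le t\le h$, the sum of the singular values of $\sigma(t)$ is at most $\gamma$.

The semigroup is contractive by (A1). Hence, if $m=1$, $B$ is bounded with $\|B\|^2\le1/J$, and $\dot y=B^*\xi$, one may take

$$\gamma=h^2/(2J).\tag{6}$$

We then say that the actuated inertia is at least $J$. For (1), this means $J_m\ge J$.

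Let $0\le t\le h$. By (5), the response from rest to a constant input $c$ satisfies

$$\tfrac12\|\xi(t)\|^2\le\langle c,\sigma(t)c\rangle\le\gamma|c|^2.\tag{7}$$

For $u=0$ and $F=B_lg+f$, we have

$$|y(t)|\le2\sqrt\gamma\,\Big(\tfrac12\|\xi(0)\|^2+\frac{\|g\|^2_{\mathrm L^2(0,t)}}{4d_l}\Big)^{1/2}+\sqrt{2\gamma}\,\|f\|_{\mathrm L^1(0,t)}.\tag{8}$$

To see this for $f=0$, add the response to a constant input $c$ and apply (5). This gives
$$0\le\tfrac12\|\xi(0)\|^2+\frac{\|g\|_{\mathrm L^2(0,t)}^2}{4d_l}+\langle c,y(t)\rangle+\gamma|c|^2 ,$$
and we minimize over $c$. In particular, the map from the initial state to the free response $y(t)$ has norm at most $\sqrt{2\gamma}$. The term containing $f$ now follows from the variation-of-constants formula.

## III. SAFETY-CONSTRAINED POSITION CONTROL

Let $y_n=y(nh)$ and $v_n=y_{n+1}-y_n$, and let $u(t)=u_n$ on $[nh,(n+1)h)$. All sequences vanish at negative indices. Fix an integer $\ell\ge1$. The value $u_n$ may depend only on the samples $y_j$ with $j\le n-\ell+1$. The *latency* is
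$$\tau:=\ell h ,$$
which is the sum of the delay $(\ell-1)h$ and one holding period.

By (5), the sampled plant is passive from $u_n$ to $v_n$; compare [23]. One would therefore like to apply the spring–damper law

$$u_n=-\tfrac{k_p}2(y_n+y_{n+1})-k_dv_n+\varepsilon_n\tag{9}$$

with $\varepsilon_n=0$. This needs samples that have not yet arrived. The part of the law that is unknown at step $n$ is
$$r_n:=k_p\Big(\frac{y_n+y_{n+1}}2-y_{n-\ell+1}\Big)+k_dv_n .$$
We predict it by a running average $\bar r_n$ and an adaptive term $\alpha p_n$. The feedback law is

$$
\begin{aligned}
u_n&=-k_py_{n-\ell+1}-\bar r_n-\alpha p_n,\\
\bar r_n&=\tfrac45\bar r_{n-\ell}+\tfrac15r_{n-\ell},\\
\varepsilon_n&=r_n-\bar r_n-\alpha p_n .
\end{aligned}\tag{10}
$$

With this prediction error $\varepsilon_n$, equation (9) holds identically. The adaptive term filters the past errors through their own autocorrelation:

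$$
\begin{gathered}
s_n=\sum_{i\le n}|\varepsilon_i|^2,\qquad c_n(j)=\sum_{i\le n}\varepsilon_i\varepsilon_{i-j}^\top,\\
p_n=\frac1{s_{n-\ell}}\sum_{j\ge\ell}c_{n-\ell}(j)\,\varepsilon_{n-j},
\end{gathered}\tag{11}
$$

where $p_n=0$ if $s_{n-\ell}=0$. The gains are

$$k_d=\frac1{9(3\ell-1)\gamma},\qquad k_p=\frac{k_d}{2\ell-1},\qquad\alpha=\frac5{9(3\ell-1)} .\tag{12}$$

The terms $\bar r_n$ and $p_n$ involve $r_j$ and $\varepsilon_j$ only for $j\le n-\ell$. Thus $u_n$ is an explicit function of the available samples.

**Theorem 1.** *Assume (A1)–(A3) and $\kappa\tau\le d_l/100$. The last condition is void for linear plants. For an arbitrary initial state $(\xi(0),\theta(0))$, define*
$$R(t):=\sqrt{\mathcal E(0)}+8\int_0^t\big(\|f\|+\sqrt\kappa\,|\omega|\big).$$
*Then the closed loop (2), (10)–(12) has a unique global trajectory. For all $t\ge0$,*

$$
\begin{gathered}
|y(t)|\le24\,\ell\sqrt\gamma\,R(t+h),\\
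|u(t)|\le\frac{2R(t+h)}{\sqrt\gamma},\qquad\mathcal E(t)\le21R(t+h)^2 .
\end{gathered}\tag{13}
$$

*Moreover, $k_d\sum_{j<n}|v_j|^2\le21R(nh)^2$ for all $n$.*

*In particular, let $f=0$, $\omega=0$ and $\mathcal E(0)\le E$. If the actuated inertia is at least $J$ and $\gamma$ is given by (6), then*

$$|y(t)|\le12\,\tau\sqrt{2E/J},\qquad t\ge0 .\tag{14}$$

The controller does not use $E$. The proof is based on the following property of (11), in which $\|\cdot\|_F$ denotes the Frobenius norm.

**Lemma 1.** *Let $\varepsilon$ be any sequence in $\mathbb R^m$ that vanishes at negative indices, let $p$ be given by (11), and let $\alpha>0$. Suppose that the matrices $H_0,H_1,\dots$ satisfy*
$$\sum_{j\geq0}\|H_j\|_F^2\le\alpha^2(3\ell-1).$$
*Then, for every $n$,*
$$\sum_{i\le n}\big\langle\varepsilon_i,(H*\varepsilon)_i-\alpha p_i\big\rangle\le\alpha(3\ell-1)\,s_n .$$

*Proof.* We work in the Hilbert space of square-summable matrix sequences indexed by $j\ge\ell$. Put $\zeta_i=(\varepsilon_i\varepsilon_{i-j}^\top)_{j\ge\ell}$ and $c_n=(c_n(j))_{j\geq\ell}=\sum_{i\le n}\zeta_i$. Then
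$$\|\zeta_i\|^2=|\varepsilon_i|^2s_{i-\ell},\qquad\langle c_{n-\ell},\zeta_n\rangle=s_{n-\ell}\langle\varepsilon_n,p_n\rangle .$$
Since $s_n$ is nondecreasing,

$$
\begin{aligned}
\|c_n\|^2-\|c_{n-1}\|^2&=2\langle c_{n-\ell},\zeta_n\rangle+\|\zeta_n\|^2+2\sum_{n-\ell<i<n}\langle\zeta_i,\zeta_n\rangle\\
&\le s_{n-\ell}\Big[2\langle\varepsilon_n,p_n\rangle+|\varepsilon_n|^2+2\sum_{n-\ell<i<n}|\varepsilon_i||\varepsilon_n|\Big].
\end{aligned}
$$

Let $\Phi_n=\|c_n\|^2/s_{n-\ell}$. If $s_{n-\ell}=0$, then $c_n=0$ and we set $\Phi_n=0$. Again by monotonicity of $s_n$, the increment $\Phi_n-\Phi_{n-1}$ is at most the expression in square brackets. We may assume $s_n>0$. Summation gives

$$\frac{\|c_n\|^2}{s_n}\le\Phi_n\le2\sum_{i\le n}\langle\varepsilon_i,p_i\rangle+(2\ell-1)s_n .\tag{15}$$

For the remaining lags $0\le j<\ell$, we have $\|c_n(j)\|_F\le s_n$. Hence Young's inequality yields

$$
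\begin{aligned}
\sum_{i\le n}\langle\varepsilon_i,(H*\varepsilon)_i\rangle&=\sum_{j\ge0}\langle H_j,c_n(j)\rangle_F\\
&\le\frac{s_n}{2\alpha}\sum_{j\ge0}\|H_j\|_F^2+\frac\alpha2\Big(\ell s_n+\frac{\|c_n\|^2}{s_n}\Big).
\end{aligned}
$$

Inserting (15) and the bound on $H$ proves the claim. ∎

*Proof of Theorem 1.* Existence and uniqueness follow by solving (2) on consecutive sampling intervals.

Fix $N\ge1$. Norms of signal sequences are $\ell^2$ norms over $0\le n<N$, and norms of functions are taken over $[0,Nh]$. Set $g=-\nabla V(\theta)$ and

$$
\begin{gathered}
I=\|f\|_{\mathrm L^1}+\sqrt\kappa\,\|\omega\|_{\mathrm L^1},\qquad M=\max_{[0,Nh]}\sqrt{\mathcal E},\\
R_*=\max\{R(Nh),M/5\},\qquad\eta=\frac{\|\varepsilon\|}{2\sqrt{k_d}},\qquad W=\sqrt{R_*^2+\eta^2}.
\end{gathered}
$$

We first prove the estimates with $R_*$, and then show that $R_*=R(Nh)$. Note that $k_p\gamma\le k_d\gamma\le1/18$.

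*Step 1: a linear decomposition.* Consider (4) under the implicit law (9), with arbitrary data $\xi(0)$, $F$ and $\varepsilon$. The increment $v_n$ equals $\sigma(h)u_n$ plus a term that does not depend on $u_n$. Let $k'=k_d+k_p/2$. By (7), the matrix $\mathrm{Id}+k'\sigma(h)$ has an inverse of norm at most one. Thus $v$ is a well-defined linear function of the data. It is causal from one sampling interval to the next and, for $\xi(0)=0$, commutes with shifts by $h$. Summing (5) gives

$$
\begin{aligned}
&\tfrac12\|\xi(nh)\|^2+\tfrac{k_p}2|y_n|^2+k_d\sum_{j<n}|v_j|^2+d_l\int_0^{nh}|B_l^*\xi|^2\\
&\qquad\le\tfrac12\|\xi(0)\|^2+\sum_{j<n}\langle\varepsilon_j,v_j\rangle+\int_0^{nh}\langle F,\xi\rangle .
\end{aligned}\tag{16}
$$

The actual trajectory solves this linear problem with its own $\varepsilon$ and with $F=B_lg+f$. Therefore

$$v=G*\varepsilon+v^0+v^f+v^g,\tag{17}$$

where $G$ is the impulse response from $\varepsilon$ to $v$. The sequences $v^0$, $v^f$ and $v^g$ are the responses to $\xi(0)$, $f$ and $B_lg$ alone.

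Apply (16) to an impulse $\varepsilon_0=b$. This gives $k_d\sum_j|G_jb|^2\le\langle b,G_0b\rangle$. Since $G_0=(\mathrm{Id}+k'\sigma(h))^{-1}\sigma(h)$, summing over an orthonormal basis and using (A3) yields

$$k_d\sum_{j\ge0}\|G_j\|_F^2\le\operatorname{tr}G_0\le\gamma .\tag{18}$$

*Step 2: the nonlinear energy balance.* Along the actual trajectory,
$$\tfrac{\mathrm d}{\mathrm dt}V(\theta)=-\langle g,B_l^*\xi+\omega\rangle .$$
The work of the forcing terms is bounded by
$$\int_0^{Nh}\big(|\langle f,\xi\rangle|+|\langle g,\omega\rangle|\big)\le\sqrt2MI\le8R_*I .$$
Moreover, $\mathcal E(0)+8R_*I\le R_*R(Nh)\le R_*^2$. We add the potential energy in (16) and complete the square. For $n\le N$, this gives

$$\mathcal E(nh)+\tfrac{k_p}2|y_n|^2+d_l\int_0^{nh}|B_l^*\xi|^2+\frac1{k_d}\sum_{j<n}\big|k_dv_j-\tfrac12\varepsilon_j\big|^2\le W^2 .\tag{19}$$

*Step 3: the last three terms in (17).* By (16), $\sqrt{k_d}\,\|v^0\|\le\|\xi(0)\|/\sqrt2$.

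Let $\xi^f$ and $u^f$ be the state and input that belong to $v^f$, and put $P^2=\|f\|_{\mathrm L^1}\max_{[0,Nh]}\|\xi^f\|$. By (16) and (9),
$$\sqrt{k_d}\,\|v^f\|\le P,\qquad\|\xi^f(nh)\|\le\sqrt2P,\qquad|u_n^f|\le\big(\sqrt{2k_p}+\sqrt{k_d}\big)P\le P/\sqrt\gamma .$$
Contractivity and (7) then give $\max\|\xi^f\|\le2\sqrt2P+\|f\|_{\mathrm L^1}$. Hence $P^2\le2\sqrt2P\|f\|_{\mathrm L^1}+\|f\|_{\mathrm L^1}^2$, and so $P\le4\|f\|_{\mathrm L^1}$.

The torque $g$ need not be square integrable on the half-line, which is the reason for the running average in (10). With $z$ denoting the unit delay,
$$r-\bar r=\Lambda r,\qquad\Lambda=\frac{1-z^\ell}{1-\frac45z^\ell} .$$
The $\ell^2$ gain of $\Lambda$ is $10/9$. We let $\Lambda$ act on functions by reading $z^\ell$ as the delay by $\tau$. Its step response is $\lambda(t)=(4/5)^{\lfloor t/\tau\rfloor}$, which satisfies $\|\lambda\|_{\mathrm L^2}\le\frac53\sqrt\tau$ and $\|\lambda\|_{\mathrm L^1}\le5\tau$.

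We have $\Lambda g=\lambda g(0)+\lambda*\dot g$ and $|\dot g|\le\kappa(|B_l^*\xi|+|\omega|)$. Young's convolution inequality and (19) give
$$\|\Lambda g\|_{\mathrm L^2}\le\tfrac53\sqrt{\kappa\tau}\Big(\sqrt{2V(\theta(0))}+\sqrt\kappa\,\|\omega\|_{\mathrm L^1}\Big)+\frac{5\kappa\tau W}{\sqrt{d_l}} .$$
By shift invariance, $\Lambda v^g$ is the response to $B_l\Lambda g$. Thus (16) implies $k_d\|\Lambda v^g\|^2\le\|\Lambda g\|_{\mathrm L^2}^2/(4d_l)$. Using $\kappa\tau\le d_l/100$, we obtain
$$\sqrt{k_d}\,\|\Lambda v^g\|\le\tfrac1{12}\Big(\sqrt{2V(\theta(0))}+\sqrt\kappa\,\|\omega\|_{\mathrm L^1}\Big)+\tfrac1{40}W .$$
We combine the three estimates and apply the Cauchy–Schwarz inequality to the two parts of $\mathcal E(0)$. Since $(10/9)^2+2/144<(9/8)^2$, this yields

$$\sqrt{k_d}\,\|\Lambda(v^0+v^f+v^g)\|\le\tfrac98\sqrt{\mathcal E(0)}+\tfrac{40}9I+\tfrac1{40}W\le\tfrac98R_*+\tfrac1{40}W .\tag{20}$$

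*Step 4: the prediction error.* We have $r=\Gamma v$ with
$$\Gamma=k_d+k_p\Big(\tfrac12+\sum_{j=1}^{\ell-1}z^j\Big).$$
The gain of $\Gamma$ is $k_d+k_p(\ell-\frac12)=\frac32k_d$. By (10) and (17),

$$\varepsilon=H*\varepsilon-\alpha p+\Gamma\Lambda(v^0+v^f+v^g),\qquad H:=\Gamma\Lambda G .\tag{21}$$

From (18) and (12),
$$\sum_{j\geq0}\|H_j\|_F^2\le\big(\tfrac53k_d\big)^2\frac\gamma{k_d}=\alpha^2(3\ell-1).$$
Hence Lemma 1 applies, with $\alpha(3\ell-1)=5/9$. We take the inner product of (21) with $\varepsilon$ and use (20). This gives
$$\tfrac49\|\varepsilon\|\le\tfrac32\sqrt{k_d}\,\big(\tfrac98R_*+\tfrac1{40}W\big),\qquad\text{that is,}\qquad\eta\le\tfrac{27}{16}\big(\tfrac98R_*+\tfrac1{40}W\big).$$
If $R_*<\frac49W$, then $\eta<0.89\,W$, and hence $W^2=R_*^2+\eta^2<0.99\,W^2$, which is impossible. Therefore

$$W\le\tfrac94R_* .\tag{22}$$

*Step 5: estimates between the samples.* Let $n<N$. By (9), (19) and (22),
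$$|u_n|\le\tfrac{k_p}2|y_n+y_{n+1}|+\big|k_dv_n-\tfrac12\varepsilon_n\big|+\tfrac12|\varepsilon_n|\le\big(\sqrt{2k_p}+2\sqrt{k_d}\big)W\le\frac{2R_*}{\sqrt\gamma} .$$
On one sampling interval,
$$\frac1{4d_l}\int_{nh}^{(n+1)h}|g|^2\le\frac{\kappa hM^2}{2d_l}\le\frac{R_*^2}8 .$$
Also $\|f\|_{\mathrm L^1}\le R_*/8$. For $t\in[nh,(n+1)h]$, assumption (A3) and estimate (8) thus give
$$|y(t)-y_n|\le\gamma|u_n|+2\sqrt\gamma\,\big(W^2+\tfrac18R_*^2\big)^{1/2}+\tfrac18\sqrt{2\gamma}\,R_*\le7\sqrt\gamma\,R_* .$$
The energy balance on this interval now yields
$$\mathcal E(t)\le W^2+|u_n|\,|y(t)-y_n|+8R_*I\le\big(\tfrac{81}{16}+14+1\big)R_*^2\le21R_*^2 .$$
So $M/5\le(\sqrt{21}/5)R_*$. Since $\sqrt{21}<5$, it follows that $R_*=R(Nh)$.

Finally,
$$\frac2{k_p}=108\big(\ell-\tfrac13\big)\big(\ell-\tfrac12\big)\gamma\le108\big(\ell-\tfrac5{12}\big)^2\gamma .$$
Together with (19) and (22), this gives
$$|y(t)|\le\Big[\tfrac{27}2\sqrt3\,\big(\ell-\tfrac5{12}\big)+7\Big]\sqrt\gamma\,R_*\le24\,\ell\sqrt\gamma\,R_* .$$
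Choosing $N=\lfloor t/h\rfloor+1$ proves (13), and (14) follows from (6). The bound on $v$ follows from $\sqrt{k_d}\,\|v\|\le W+\eta\le\frac92R_*$. ∎

For the transmission, (3) turns Theorem 1 into a tracking result. Here we use $\|Q\|^2=J_m+\rho L+J_l$ and $AQ=(0,0,-d_m,-d_l)$.

**Corollary 1.** *Consider (1) with $J_m\ge J$, $\kappa\tau\le d_l/100$ and an initial state of finite energy. Let $y_{\rm ref}(0)=q(0,0)$ and $\dot y_{\rm ref}\in\mathrm W^{1,1}(\mathbb R_{\ge0})$. Set*

$$
\begin{aligned}
R_\infty={}&\sqrt{\mathcal E(0)}+8\sqrt{J_m+\rho L+J_l}\;\|\ddot y_{\rm ref}\|_{\mathrm L^1}\\
&+8\Big(\sqrt{d_m^2/J_m+d_l^2/J_l}+\sqrt\kappa\Big)\|\dot y_{\rm ref}\|_{\mathrm L^1}.
\end{aligned}
$$

*Apply (10)–(12), with $\gamma=h^2/(2J)$, to the samples of the tracking error. Then the torque and the energy are bounded, and*
$$|q(t,0)-y_{\rm ref}(t)|\le12\,\tau\sqrt{2/J}\,R_\infty,\qquad t\ge0 .$$
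*In particular, the error stays strictly inside every funnel $\pm1/\varphi(t)$ with $12\,\tau\sqrt{2/J}\,R_\infty\sup\varphi<1$.*

Without damping, some restriction on the reference is unavoidable. Consider the passive plant
$$\ddot y=u+w-y,\qquad\ddot w=y-w,$$
and suppose that $|y(t)-\sin t|\le\frac12$ for all $t$. Then
$$\tfrac{\mathrm d}{\mathrm dt}(\dot w\sin t-w\cos t)=y\sin t\ge\sin^2t-\tfrac12|\sin t| .$$
The right-hand side has positive mean, so $|(w,\dot w)|\to\infty$. On the other hand, $y\equiv0$ on an interval of constant input forces $w=u=0$ there. Hence the restriction of $y$ to a sampling interval determines $(w,\dot w)$ through a fixed bounded linear map, and $(w,\dot w)$ is bounded. This contradiction shows that no input held over periods of length $h$ can track $\sin t$ to within $\frac12$.

We next show that the bound of Theorem 1 has the optimal order, and that linear time-invariant feedback cannot achieve it. Part (b) is a sampled version of the argument in [5].

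**Proposition 1.** *Let $m=1$, and consider unforced linear plants.*

*(a) Suppose that equality holds in (A1) and that $A$ generates a unitary group. For every controller with the information pattern above, even one that knows the plant, some initial state with $\mathcal E(0)\le E$ gives*
$$\max_{0\le t\le\tau}|y(t)|\ge2\Big(E\max_{0\le t\le\tau}\sigma(t)\Big)^{1/2}.$$

*(b) Let $\gamma>0$, and let $u_n=-\sum_{j\ge1}K_jv_{n-j}$, where $K(z)=\sum_{j\geq1}K_jz^j$ is rational. Then $(y_n)$ is unbounded for some initial state of some linear plant of dimension at most two that satisfies (A1) and (A3).*

For a free inertia with $\sigma(t)=\gamma t^2/h^2$, the lower bound in (a) is $2\ell\sqrt{\gamma E}$. So, without forcing, the position bounds (13) and (14) are optimal over the class up to the factor $12$. Now let $\ell=1$ and $\gamma=\max_{[0,h]}\sigma>0$. Then, for each individual plant in (a), full knowledge of the model can improve the guarantee by at most the same factor.

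*Proof.* (a) Fix $t\le\tau$ with $\sigma(t)>0$, and let $c=\sqrt{E/\sigma(t)}$. The input $c$ drives the plant from rest to a state of energy $c^2\sigma(t)=E$ at time $t$. By unitarity, there is a state $\xi_0$ of energy $E$ that the same input drives to zero at time $t$.

Let $Y$ be the free response of $\xi_0$ at time $t$. Equality in (5) gives $-E=c(Y+c\sigma(t))$, so $|Y|=2\sqrt{E\sigma(t)}$. The controller applies the same input on $[0,\tau)$ for the initial states $\xi_0$ and $-\xi_0$. One of them therefore yields $|y(t)|\ge|Y|$.

(b) Suppose that $(y_n)$ is always bounded. Let $P(z)$ be the sampled transfer function from $u$ to $v$, and let $\nu(z)$ be the generating function of a free response of $v$. In closed loop, $v$ has the generating function $\nu/(1+PK)$. So if $\nu$ has no zero in the open unit disc $\mathbb D$, then neither has $1+PK$.

The plant $\dot\xi=bu$, $\dot y=b\xi+\mu u/h$, with $0<\mu<\gamma$, has
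$$P=\mu+\delta\,\frac{1+z}{1-z},\qquad\nu=\frac1{1-z},\qquad\delta=\tfrac12b^2h^2 .$$
It satisfies (A3) for small $\delta>0$. Letting $\delta\to0$ and using Rouché's theorem, we see that $1+\mu K$ has no zero in $\mathbb D$. Thus $K$ omits the ray $(-\infty,-1/\gamma)$ on $\mathbb D$. In particular, $K$ has no pole there.

An undamped oscillator with frequency $\beta/h$, where $0<\beta<\pi$, has
$$P=\frac{\delta(1-z^2)}{1-2z\cos\beta+z^2},\qquad\nu=\frac{1-z}{1-2z\cos\beta+z^2}.$$
Here $\delta=\sigma(h)=\max_{[0,h]}\sigma$ can be made arbitrarily small by increasing the mass. If $K$ is regular at $z_0=\mathrm e^{\mathrm i\beta}$ and $\operatorname{Re}K(z_0)<0$, then $1+PK$ has a zero $z_0(1+\delta K(z_0)+O(\delta^2))$ in $\mathbb D$. Hence $\operatorname{Re}K\ge0$ almost everywhere on the unit circle.

It follows that $\arg(K+2/\gamma)$ is a bounded harmonic function with boundary values in $[-\pi/2,\pi/2]$. So $\operatorname{Re}K\ge-2/\gamma$ on $\mathbb D$. A harmonic function that is bounded below dominates the Poisson integral of its boundary values. Hence $\operatorname{Re}K\ge0$ on $\mathbb D$, and $K(0)=0$ forces $K=0$. But then $y$ grows linearly for the first plant, a contradiction. ∎

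## IV. NUMERICAL ILLUSTRATION

We evaluate the guarantee for the data of [1], namely $J_m=0.3$, $d_m=1$, $d_l=0.75$ and $\kappa=3$. The other parameters do not enter (14). The values below come from the formulas, not from a simulation.

The condition on gravity allows latencies up to $2.5$ ms. We take $\ell=1$, $J=J_m$, a constant reference and $E=1$. The last two columns give the stiffness limit of [6] and the distance over which a spring of that stiffness absorbs the energy $E$.

| $h$ | $k_p$ | radius (14) | $2d_m/h$ | $\sqrt{Eh/d_m}$ |
|---|---|---|---|---|
| $10^{-3}$ | $3.3\cdot10^4$ | $3.1\cdot10^{-2}$ | $2\cdot10^3$ | $3.2\cdot10^{-2}$ |
| $10^{-4}$ | $3.3\cdot10^6$ | $3.1\cdot10^{-3}$ | $2\cdot10^4$ | $1.0\cdot10^{-2}$ |
| $10^{-5}$ | $3.3\cdot10^8$ | $3.1\cdot10^{-4}$ | $2\cdot10^5$ | $3.2\cdot10^{-3}$ |

The radius (14) is the smaller one exactly when $h<J_m/(288\,d_m)$. It remains unchanged as $d_m\to0$, while the last column diverges.

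## V. CONCLUSION

We showed that a digital controller can confine the position of every unforced linear time-invariant passive plant, given only a bound on its step response over one sampling period. The guarantee is optimal over this class up to a factor of twelve, and the input and the energy stay bounded. The result covers the gravitationally loaded transmission when $\kappa\tau\le d_l/100$. It gives a tracking error of order $\tau$ for references with integrable velocity and acceleration.

The analysis assumes exact samples and a known constant latency, and the controller stores the whole history of its prediction errors. The constants have not been optimized. Persistent measurement noise, unknown delays and controllers with finite memory are not covered.
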